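\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,cite,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conn}{\mathrm{conn}}
\newcommand{\cvx}{\mathrm{cvx}}

\begin{document}

\title{\bf The range of optimality of the disk among connected planar
  liquid drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent We consider the perimeter plus the Riesz energy with
  exponent $\alpha\in(0,2)$ for planar sets of given area. Muratov and
  Zaleski ({\it Ann. Global Anal. Geom.} {\bf 47} (2015), 63--80)
  found, for $\alpha<1$, an explicit strength of repulsion below which
  no convex set beats the disk. We determine the best possible
  strength up to a factor of two, for every $\alpha\in(0,2)$. The disk
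  is optimal among all connected sets up to the fraction
  $4/(8-\alpha)$ of its linear instability threshold. On the other
  hand, explicit convex sets beat it strictly before that threshold,
  and the minimizer among convex sets leaves the disk by a jump. As
  applications, we find the exact infimum of the Riesz energy at given
  area and perimeter, for $\alpha\le1$ and an interval of perimeters,
  and the exact energy barrier around the disk along $L^1$-continuous
  paths, for $\alpha\le\frac13$ and an interval of areas.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the energy
\begin{align}\label{E}
  E(F)=P(F)+V(F),\qquad
  V(F):=\int_F\int_F\frac{dx\,dx'}{|x-x'|^\alpha},
\end{align}
of measurable sets $F\subset\RR^2$ with prescribed mass $|F|=m$. Here
$P$ is the De Giorgi perimeter and $\alpha\in(0,2)$. This is the
planar version of Gamow's liquid drop model \cite{gamow}. At fixed
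mass, the disk minimizes the first term and maximizes the second.

Two masses are naturally attached to the disk. Let $B$ be the unit
disk and $V_0:=V(B)$, and put
\begin{align}\label{mc}
  m_{c1}:=\pi\left(\frac{2\pi(\sqrt2-1)}
    {(1-2^{\frac{\alpha-2}{2}})V_0}\right)^{\frac2{3-\alpha}},
  \qquad
  m_{c2}:=\pi\left(\frac{6\pi}{\alpha(2-\alpha)V_0}
  \right)^{\frac2{3-\alpha}}.
\end{align}
Above $m_{c1}$ the disk loses to two distant disks of half the mass,
and above $m_{c2}$ it loses to nearby ellipses \cite{km}. Below
$m_{c2}$ it is a local minimizer \cite{ffmmm}.

Kn\"upfer and Muratov \cite{km} proved that, for small $\alpha$,
minimizers exist exactly when $m\le m_{c1}$ and are disks. Muratov and
Zaleski \cite{mz} showed that $\alpha\le0.034$ is small enough.
Existence up to $m_{c1}$ for all $\alpha$ is due to Frank and Nam
\cite{fn}. After Chodosh and Gianocca \cite{cg} solved the
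three-dimensional Coulomb problem, the planar classification for
$\alpha=1$ was obtained by Luo and Wei \cite{lw} and by Muratov
\cite{m26}.

The argument of \cite{mz} has a feature that goes beyond the
classification. Its rigidity step \cite[Proposition 5.6]{mz}, which
needs $\alpha<1$, uses only that the set is convex and has no more
energy than the disk. For small $\alpha$ this step works at masses far
above $m_{c1}$, where there are no minimizers at all. To ask how far
it can be improved is therefore to ask for the value of
\[
  m_\cvx:=\sup\{m:\text{the disk minimizes $E$ among convex sets of
    mass $m$}\}.
\]
We define $m_\conn$ in the same way, using connected sets (see
Sec.~\ref{sec:prelim}). Clearly $m_\conn\le m_\cvx\le m_{c2}$. Since
splitting is now forbidden, one might expect equality. We show that
$m_{c2}$ gives the right order of magnitude uniformly in $\alpha$, but
never the right value.

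\begin{thm}\label{t:main}
  For every $\alpha\in(0,2)$,
  \begin{align}\label{main}
    \left(\frac4{8-\alpha}\right)^{\frac2{3-\alpha}}m_{c2}
    \ \le\ m_\conn\ \le\ m_\cvx\ <\ m_{c2}.
  \end{align}
  At $m=m_\cvx$, the minimum of $E$ among convex sets is attained both
  by the disk and by a set that is not a disk.
\end{thm}

In terms of the strength of repulsion $\eps=(m/\pi)^{(3-\alpha)/2}$,
the two ends of \eqref{main} differ by a factor less than two. For
$\alpha\le0.034$, the range verified in \cite{mz} is $\eps\le0.846$,
for convex sets, while \eqref{main} covers $\eps\le14$ and all
connected sets. As $\alpha\to0$, the true threshold in $\eps$ is of
order $1/\alpha$, and that of \cite{mz} is $o(1/\alpha)$; see Remark
\ref{r:mz}. For $\alpha=1$ the theorem reads
\[
  \tfrac{9\pi}{14}\le m_\conn\le m_\cvx<\tfrac{9\pi}{8},
\]
and the lower bound exceeds $m_{c1}=3\sqrt2\,\pi/8$, the mass reached
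in \cite{lw,m26}, by $21\%$. We do not determine the exact values of
$m_\conn$ and $m_\cvx$.

The first inequality in \eqref{main} is equivalent to the following
statement. If $\Omega$ is connected, $|\Omega|=\pi$ and
$P(\Omega)=2\pi p$, then
\begin{align}\label{ineq}
  \frac{V(\Omega)}{V_0}\ge1-k(p-1),\qquad
  k:=\frac{\alpha(2-\alpha)(8-\alpha)}{12}.
\end{align}
Since $k\to0$ as $\alpha\to0$, the example of two distant disks shows
that connectedness cannot be dropped. The closest earlier estimate
known to us is $V/V_0\ge(16p-7p^3)/9$, proved for $\alpha=1$ and
$C^1$ Jordan domains in \cite[Proposition 2.1]{lw}. It is slightly
better than \eqref{ineq} for $p$ very close to $1$, and weaker for
$p\ge1.012$.

Although $k$ is not claimed to be optimal, \eqref{ineq} has sharp
consequences for arbitrary sets. For $p\in[1,\sqrt2]$ define
\begin{align}\label{f}
  f(p):=a^{4-\alpha}+b^{4-\alpha},\qquad\text{where}\quad
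  a\ge b\ge0,\quad a+b=p,\quad a^2+b^2=1.
\end{align}
Thus $V_0f(p)$ is the Riesz energy of two infinitely distant disks
with total area $\pi$ and total perimeter $2\pi p$.

\begin{thm}\label{t:two}
  Let $\alpha\in(0,2)$, and let $p\in(1,\sqrt2]$ satisfy
  $f(p)<1-k(p-1)$. Then
  \begin{align}\label{two}
    \inf\{V(F):|F|=\pi,\ P(F)=2\pi p\}=V_0f(p),
  \end{align}
  and the infimum is not attained. If $\alpha\le1$, the hypothesis
  holds on a non-empty interval $(p_\alpha,\sqrt2]$. For every
  $\alpha\in(0,2)$, formula \eqref{two} is false for all $p>1$
  sufficiently close to $1$.
\end{thm}

For $\alpha=1$ we have $f(p)=\frac12p(3-p^2)$ and
$p_1=\frac12(\sqrt{41/3}-1)\approx1.348$. On $(p_1,\sqrt2)$ this
replaces the affine bound of \cite[Corollary 3.1]{lw} by the optimal
one.

For $m_{c1}<m<m_{c2}$ the disk is metastable. Call a family
$(F_\tau)_{\tau\in[0,1]}$ of sets of mass $m$ an {\em escape path} if
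it is continuous in $L^1$, $F_0$ is a disk, and $E(F_1)<E(F_0)$. Such
paths may exchange mass between distant components. Let $e(m)$ be the
energy of the disk of mass $m$.

\begin{thm}\label{t:barrier}
  Let $m_{c1}<m\le5^{-2/(3-\alpha)}m_{c2}$, a range that is non-empty
  for every $\alpha\le\frac13$. Then
  \[
    \inf_{\text{\rm escape paths}}\ \sup_{\tau}E(F_\tau)
    =\max_{0\le x\le m}\big(e(x)+e(m-x)\big),
  \]
  and no path attains the infimum.
\end{thm}

To prove \eqref{ineq}, we compare the distribution of the distance
between two points of $\Omega$ with the same distribution for the
disk. We bound the difference at short distances, and we bound its
integral. Both bounds are linear in $p-1$ and independent of $\alpha$,
and both come from inequalities that are linear in the support
function of the convex hull. Passing to the hull by Crofton's formula
is a device also used in \cite{lyyyz,lw}; see \cite{fi} for a related
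sharp inequality.

For the upper bound in \eqref{main} ellipses do not suffice, since at
$m=m_{c2}$ they raise the energy to fourth order. Adding a fourth
harmonic reverses the sign. Coupling these two modes is an idea of
Bohr and Wheeler \cite{bw}. In three dimensions a cubic term already
decides the matter, and the bifurcation is transcritical \cite{frank};
see also \cite{dgm} for further bifurcation results. For the planar
logarithmic kernel, Xu and Du \cite{xd} gave evidence that the
bifurcation is subcritical. This agrees with the sign that we obtain
for all Riesz kernels.

The plan of the paper is the following. Sec.~\ref{sec:prelim} fixes
the notation and recalls the known facts that we use.
Sec.~\ref{sec:lower} proves \eqref{ineq}. In Sec.~\ref{sec:example} we
construct the convex competitors. Sec.~\ref{sec:several} treats sets
with several components, and Sec.~\ref{sec:proofs} assembles the
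proofs of the three theorems. Sets are identified up to null sets, and
$\alpha\in(0,2)$ throughout.

\section{Preliminaries}\label{sec:prelim}

Rescaling to area $\pi$ turns $E$ into a multiple of
\[
  E_\eps:=P+\eps V,\qquad \eps:=(m/\pi)^{\frac{3-\alpha}2}.
\]
We write $\eps_{c1},\eps_{c2},\eps_\conn,\eps_\cvx$ for the values
corresponding to the masses above. In particular,
\begin{align}\label{ec2}
  \eps_{c2}=\frac{6\pi}{\alpha(2-\alpha)V_0}.
\end{align}
For $|F|=\pi$ let $D(F):=P(F)/(2\pi)-1\ge0$. By the isoperimetric
inequality,
\begin{align}\label{mono}
  E_\eps(F)<E_\eps(B)\quad\Longrightarrow\quad
  E_{\eps'}(F)<E_{\eps'}(B)\quad\text{for all }\eps'\ge\eps.
\end{align}
Hence $B$ minimizes $E_\eps$ among convex sets of area $\pi$ if and
only if $\eps\le\eps_\cvx$, and likewise for connected sets. We use
local minimality of the disk in the following form.

\begin{prop}[\cite{ffmmm}, Theorem 1.5]\label{p:local}
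  For every $\eps\in(0,\eps_{c2})$ there is $\eta>0$ such that
  $E_\eps(F)\ge E_\eps(B)$ whenever $|F|=\pi$ and
  $|F\triangle B|\le\eta$.
\end{prop}

We call a set of finite perimeter {\em connected} if it is
indecomposable, that is, if it has no partition into two sets of
positive area whose perimeters add up to its own. Connected open sets
of finite perimeter have this property. Every set of finite area and
perimeter is a disjoint union of at most countably many connected sets
whose perimeters add up to its own \cite{acmm}.

Let $e_\phi:=(\cos\phi,\sin\phi)$ and $e_\phi^\perp:=e_{\phi+\pi/2}$.
We parametrize lines as $L=\{x\cdot e_\phi=y\}$, with $\phi\in[0,\pi)$
and $y\in\RR$, and write $dL=dy\,d\phi$. A convex body $K$ has support
function $h_K(\phi):=\max_{x\in K}x\cdot e_\phi$ and width
$w(\phi):=h_K(\phi)+h_K(\phi+\pi)$. We use Cauchy's formula and
Minkowski's inequality \cite{schneider}: for convex bodies $K,C,S$,
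\begin{align}\label{mink}
  P(K)=\int_0^{2\pi}h_K\,d\phi=\int_0^\pi w\,d\phi,\qquad
  \int_{\partial S}h_C(\nu)\,d\mathcal H^1\ge2\sqrt{|C|\,|S|},
\end{align}
where $\nu$ is the angle of the outer normal to $S$.

If $\Omega$ has finite area and perimeter, then for every $\phi$ and
almost every $y$ the slice $\Omega\cap L$ consists of finitely many
intervals. Their number $n(L)$ is integrable in $y$, and
$\int n\,dL=P(\Omega)$ \cite[Sec.~3.11]{afp}. Connectedness enters
only through the next standard fact.

\begin{lem}\label{l:hull}
  Let $\Omega$ be connected with $|\Omega|=\pi$, and let $K$ be the
  closed convex hull of the essential support of $\chi_\Omega$. Then
  $K$ is bounded, $n(L)\ge1$ for almost every line meeting $K$, and
  \[
    \int_{\{L\cap K\ne\varnothing\}}(n-1)\,dL=P(\Omega)-P(K),\qquad
    2\pi\le P(K)\le P(\Omega).
  \]
\end{lem}

\begin{proof}
  Fix $\phi$. For almost every $y$, cutting $\Omega$ along $L$
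  increases the total perimeter by $2\mathcal H^1(\Omega\cap L)$. If
  both pieces have positive area, this increase must be positive.
  Hence $n\ge1$ for almost every $y$ in the projection of $K$, and
  $w(\phi)\le\int n\,dy<\infty$. The identity follows from Cauchy's
  formula. Finally, $P(K)\ge2\pi$ because $|K|\ge\pi$.
\end{proof}

We also need a convenient lower bound for $V_0$. If $\xi,\xi'$ are the
coordinates of $x,x'$ along the line through them, then
$dx\,dx'=|\xi-\xi'|\,d\xi\,d\xi'\,dL$. Therefore
\begin{align}\label{V0}
  V_0=\frac{2\pi}{(2-\alpha)(3-\alpha)}
  \int_{-1}^1\ell_0(y)^{3-\alpha}\,dy,\qquad
  \ell_0(y):=2\sqrt{1-y^2}.
\end{align}

\begin{lem}\label{l:V0}
  We have $(2-\alpha)(3-\alpha)V_0\ge5.88\,\pi^2(7/4)^{-\alpha}$.
\end{lem}

\begin{proof}
  The measure $\frac3{16}\ell_0^2\,dy$ is a probability measure on
  $(-1,1)$. The mean of $\ln\ell_0$ with respect to it is
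  $\ln\lambda$, where $\lambda:=4e^{-5/6}=1.738\ldots<\frac74$. By
  Jensen's inequality, the integral in \eqref{V0} is at least
  $\frac{16}3\lambda^{1-\alpha}$. It remains to note that
  $32\lambda/(3\pi)=5.90\ldots$
\end{proof}

\section{A lower bound for the non-local energy}\label{sec:lower}

In this section $\Omega$ and $K$ are as in Lemma \ref{l:hull},
$h:=h_K$ and $D:=D(\Omega)$. For $|F|=\pi$, let
\[
  M_F(r):=\pi^{-2}\,\big|\{(x,x')\in F\times F:|x-x'|<r\}\big|,
\]
and put $W:=M_B-M_\Omega$. By the Riesz rearrangement inequality,
$W\ge0$. By Fubini's theorem,
\begin{align}\label{layer}
  V_0-V(\Omega)=\pi^2\alpha\int_0^\infty W(r)\,r^{-\alpha-1}\,dr.
\end{align}
We will bound $W$ pointwise for $r\le r_0:=\frac74$, and then bound
$\int_0^\infty W\,dr$.

Let $\ell(L)$ be the length of $K\cap L$, and let $N_K(r)$ be the
measure of the set of lines with $\ell>r$. For the disk,
$N_B(2\sin\theta)=2\pi\cos\theta$.

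\begin{lem}[Long chords]\label{l:chords}
  For $0<r\le r_0$,
  \[
    N_K(r)\le N_B(r)+\frac{P(K)-2\pi}{\sqrt{1-r^2/4}}.
  \]
\end{lem}

\begin{proof}
  Write $r=2\sin\theta$ with $\theta\in(0,\frac\pi2)$. Suppose that
  $x$ and $x'=x+re_\phi^\perp$ lie in $K$, and let $y=x\cdot e_\phi$.
  Evaluating $x'\cdot e_{\phi+\theta}+x\cdot e_{\phi-\theta}$ and
  $-x\cdot e_{\phi+\theta}-x'\cdot e_{\phi-\theta}$, we find
  \begin{align*}
    2y\cos\theta+r\sin\theta&\le h(\phi+\theta)+h(\phi-\theta),\\
    -2y\cos\theta+r\sin\theta&\le
    h(\phi+\theta+\pi)+h(\phi-\theta+\pi).
  \end{align*}
  So $y$ is confined to an interval whose length is the positive part
  of
  \begin{align}\label{len}
    \frac{w(\phi+\theta)+w(\phi-\theta)-4\sin^2\theta}{2\cos\theta}.
  \end{align}

  We claim that \eqref{len} is positive. The body $K$ lies in a
  parallelogram of area $w(\phi+\theta)w(\phi-\theta)/\sin2\theta$,
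  and $|K|\ge\pi$. Hence
  \[
    w(\phi+\theta)+w(\phi-\theta)\ge2\sqrt{\pi\sin2\theta}.
  \]
  The right-hand side exceeds $4\sin^2\theta$ when
  $\pi\cos\theta>2\sin^3\theta$. This holds for
  $\sin\theta\le\frac78$, since then
  $\pi\cos\theta>1.5>2\sin^3\theta$.

  Integrating \eqref{len} over $\phi\in[0,\pi)$ now gives
  $N_K(r)\le(P(K)-2\pi\sin^2\theta)/\cos\theta$, which is the
  assertion.
\end{proof}

\begin{lem}[Short distances]\label{l:short}
  For $0<r\le r_0$,
  \[
    W(r)\le\frac{4D}\pi\left(\frac{r^3}3+\frac{r^5}{70}\right).
  \]
\end{lem}

\begin{proof}
  Put $Q_F(t):=\int_0^\pi|F\setminus(F+te_\phi^\perp)|\,d\phi$. In
  polar coordinates for $x-x'$,
  \begin{align}\label{WQ}
    W(r)=\frac2{\pi^2}\int_0^r\big(Q_\Omega(t)-Q_B(t)\big)\,t\,dt.
  \end{align}
  On a line $L$ parallel to $e_\phi^\perp$, each interval of
  $\Omega\cap L$ contributes at most $\min(\ell,t)$ to the length of
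  the slice of $\Omega\setminus(\Omega+te_\phi^\perp)$. For $n\ge1$
  the total is thus at most $\min(\ell,t)+(n-1)t$. By Lemma
  \ref{l:hull},
  \[
    Q_\Omega(t)\le\int_0^tN_K\,dr+t\,(P(\Omega)-P(K)),
    \qquad\text{while}\qquad Q_B(t)=\int_0^tN_B\,dr.
  \]
  Lemma \ref{l:chords} and the inequality $t\le2\arcsin(t/2)$ yield
  \[
    Q_\Omega(t)-Q_B(t)\le2\pi D\cdot2\arcsin(t/2),\qquad t\le r_0.
  \]
  The function $(2\arcsin(t/2)-t)/t^3$ is increasing, since its Taylor
  coefficients are non-negative. Also
  $2\arcsin\frac78<2.132<r_0+r_0^3/14$. Thus
  $2\arcsin(t/2)\le t+t^3/14$ on $[0,r_0]$, and we conclude from
  \eqref{WQ}.
\end{proof}

The integral of $W$ is a difference of mean distances. As in
\cite{bgtz}, we compute these through one-dimensional projections.

\begin{lem}[Mean distance]\label{l:mean}
  We have
  \[
    \int_0^\infty W\,dr\le C_*D,\qquad
    C_*:=\frac{128}{9\pi}-\frac83=1.86040\ldots
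  \]
\end{lem}

\begin{proof}
  The integral equals $d(\Omega)-d(B)$, where
  $d(F):=\pi^{-2}\int_F\int_F|x-x'|\,dx\,dx'$. For $u\in(0,1)$ define
  $q(\phi,u)$ by
  \[
    |\Omega\cap\{x\cdot e_\phi\ge q(\phi,u)\}|=\pi u.
  \]
  By the proof of Lemma \ref{l:hull}, this determines $q$ uniquely. It
  is decreasing in $u$, and so
  \[
    \frac1{\pi^2}\int_\Omega\int_\Omega|(x-x')\cdot e_\phi|\,dx\,dx'
    =\int_0^1\!\!\int_0^1|q(\phi,u)-q(\phi,u')|\,du\,du'
    =2\int_0^1(1-2u)\,q\,du.
  \]
  Since $|z|=\frac14\int_0^{2\pi}|z\cdot e_\phi|\,d\phi$ and
  $q(\phi,1-u)=-q(\phi+\pi,u)$, we get
  \begin{align}\label{dq}
    d(\Omega)=\int_0^{1/2}(1-2u)\int_0^{2\pi}q(\phi,u)\,d\phi\,du.
  \end{align}

  Write $\pi u=\theta-\sin\theta\cos\theta$ with
  $\theta\in(0,\frac\pi2)$. The circular segment
  $S:=\overline B\cap\{x\cdot e_\phi\ge\cos\theta\}$ has area $\pi u$,
  so $q=\cos\theta$ for the disk. The cap
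  $C:=K\cap\{x\cdot e_\phi\ge q(\phi,u)\}$ has area at least $\pi u$.
  Moreover $h_C\le h$ and $h_C(\phi+\pi)\le-q(\phi,u)$. Minkowski's
  inequality \eqref{mink} therefore gives
  \[
    \int_{\phi-\theta}^{\phi+\theta}h(\psi)\,d\psi
    -2q(\phi,u)\sin\theta\ \ge\ 2(\theta-\sin\theta\cos\theta).
  \]
  Integrating in $\phi$, we obtain
  \[
    \int_0^{2\pi}q(\phi,u)\,d\phi\le
    2\pi\cos\theta+\frac\theta{\sin\theta}\,(P(K)-2\pi).
  \]
  We insert this in \eqref{dq}, and use $P(K)-2\pi\le2\pi D$ and
  $du=\frac2\pi\sin^2\theta\,d\theta$. The result is
  \begin{align*}
    d(\Omega)-d(B)&\le4D\int_0^{\pi/2}\theta\sin\theta
    \Big(1-\frac2\pi(\theta-\sin\theta\cos\theta)\Big)d\theta\\
    &=4D\Big(1-\frac2\pi\Big(\frac{5\pi}6-\frac{16}9\Big)\Big)=C_*D.
    \qedhere
  \end{align*}
\end{proof}

The two lemmas combine to give \eqref{ineq}.

\begin{prop}[Lower bound for connected sets]\label{p:lower}
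  If $\Omega$ is connected and $|\Omega|=\pi$, then
  $V_0-V(\Omega)\le kV_0D(\Omega)$.
\end{prop}

\begin{proof}
  Since $W\ge0$, Lemmas \ref{l:short} and \ref{l:mean} give
  \begin{align*}
    \int_0^\infty Wr^{-\alpha-1}dr
    &\le\int_0^{r_0}W\,(r^{-\alpha-1}-r_0^{-\alpha-1})\,dr
    +r_0^{-\alpha-1}\int_0^\infty W\,dr\\
    &\le Dr_0^{-\alpha}
    \left(\frac{c_1}{3-\alpha}+\frac{c_2}{5-\alpha}+c_3\right),
  \end{align*}
  where
  \[
    c_1=\frac{4r_0^3}{3\pi}=2.2745\ldots,\quad
    c_2=\frac{2r_0^5}{35\pi}=0.2985\ldots,\quad
    c_3=\frac{C_*}{r_0}-\frac{c_1}4-\frac{c_2}6=0.4446\ldots
  \]
  As $(3-\alpha)/(5-\alpha)\le\frac35$, the last bracket multiplied by
  $3-\alpha$ is at most
  \[
    2.275+0.18+0.445\,(3-\alpha)=3.79-0.445\,\alpha\le0.49\,(8-\alpha).
  \]
  By \eqref{layer} and Lemma \ref{l:V0},
  \[
    V_0-V(\Omega)\le
    \frac{0.49\,\pi^2r_0^{-\alpha}\alpha(8-\alpha)}{3-\alpha}\,D
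    \le\frac{0.49}{5.88}\,\alpha(2-\alpha)(8-\alpha)V_0D=kV_0D.\qedhere
  \]
\end{proof}

\section{Convex competitors}\label{sec:example}

Let $A_t:=\operatorname{diag}(e^t,e^{-t})$ and
\[
  \Omega_{t,\beta}:=A_t\{re_\theta:0\le r<\rho(\theta)\},\qquad
  \rho(\theta):=\sqrt{1+2\beta\cos4\theta}.
\]
These sets have area exactly $\pi$. For small $t$ and $\beta$ they are
smooth and strictly convex. We expand
\[
  G(t,\beta):=E_{\eps_{c2}}(\Omega_{t,\beta})-E_{\eps_{c2}}(B)
\]
in the regime $\beta\sim t^2$.

The function $G$ is smooth near the origin. This is clear for the
perimeter. For $V$, pull the integral back to $B\times B$ by the
bi-Lipschitz map $\Phi(re_\theta):=r\rho(\theta)A_te_\theta$, whose
Jacobian is $\rho^2$. The quotient $|\Phi(x)-\Phi(x')|/|x-x'|$ is
bounded away from zero, and each of its derivatives in $(t,\beta)$ is
bounded. So we may differentiate under the integral sign.

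\begin{lem}[Ellipses]\label{l:ellipse}
  We have $G(t,0)=\frac{3\pi}{32}(3-\alpha)(1+\alpha)\,t^4+O(t^6)$.
\end{lem}

\begin{proof}
  Note that $|A_te_\theta|^2=\cosh2t+\sinh2t\cos2\theta$. Put
  $\sigma:=\sinh^2t$. Laplace's integral for the Legendre function
  gives, with $\Lambda:=\nu(\nu+1)$,
  \[
    \frac1{2\pi}\int_0^{2\pi}|A_te_\theta|^{2\nu}d\theta
    ={}_2F_1(-\nu,\nu+1;1;-\sigma)
    =1+\Lambda\sigma+\tfrac14\Lambda(\Lambda-2)\sigma^2+O(\sigma^3).
  \]
  For $\nu=\frac12$ this average is $P(A_tB)/(2\pi)$. For
  $\nu=-\frac\alpha2$ it is $V(A_tB)/V_0$, because the distribution of
  $x-x'$ on $B\times B$ is rotation invariant. With
  $\omega:=\alpha(2-\alpha)/4$, we get
  \begin{align}\label{ell}
    \frac{P(A_tB)}{2\pi}=1+\frac34\sigma-\frac{15}{64}\sigma^2
    +O(\sigma^3),\quad
    \frac{V(A_tB)}{V_0}=1-\omega\sigma
    +\frac{\omega(\omega+2)}4\sigma^2+O(\sigma^3).
  \end{align}
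  Since $\eps_{c2}V_0=2\pi\cdot3/(4\omega)$, the linear terms cancel
  in $G$. What remains is
  $2\pi\cdot\frac3{64}(3+4\omega)\sigma^2+O(\sigma^3)$, and
  $3+4\omega=(3-\alpha)(1+\alpha)$.
\end{proof}

The other two coefficients are expressed through
\[
  d_j:=4\int_0^\pi\sin((2j+1)x)\,(2\sin x)^{1-\alpha}\,dx,\qquad
  j=0,1,\ldots
\]
Integrating the derivative of $\sin((2j+2)x)\sin^{2-\alpha}x$ over
$(0,\pi)$ shows that $(2j+4-\alpha)d_{j+1}=(2j+\alpha)d_j$. The
substitution $y=\cos x$ in \eqref{V0} and the reduction formula for
$\int_0^\pi\sin^{4-\alpha}x\,dx$ give
\begin{align}\label{d0}
  d_0=\frac{(2-\alpha)(4-\alpha)}{2\pi}V_0.
\end{align}
Consequently,
\begin{align}\label{dj}
  \eps_{c2}d_1=3,\qquad d_2=\frac{2+\alpha}{6-\alpha}\,d_1,\qquad
  d_3=\frac{4+\alpha}{8-\alpha}\,d_2.
\end{align}

\begin{lem}[The fourth harmonic]\label{l:four}
  We have
  \[
    \partial_\beta^2G(0,0)=\pi S,\qquad
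    S:=\frac{12(3-\alpha)(14-\alpha)}{(6-\alpha)(8-\alpha)}.
  \]
\end{lem}

\begin{proof}
  A direct expansion gives
  $P(\Omega_{0,\beta})=2\pi+\frac{15\pi}2\beta^2+O(\beta^3)$. For $V$
  we use a decomposition from \cite{ffmmm}. Since
  $|re_\theta-r'e_{\theta'}|^2=(r-r')^2+rr'|e_\theta-e_{\theta'}|^2$
  is symmetric in $r$ and $r'$,
  \[
    V(\Omega_{0,\beta})=\frac{V_0}{2\pi}\int_0^{2\pi}\rho^{4-\alpha}
    d\theta-\frac12\int_0^{2\pi}\!\!\int_0^{2\pi}\!\!
    \int_{\rho(\theta')}^{\rho(\theta)}\!
    \int_{\rho(\theta')}^{\rho(\theta)}
    \frac{rr'\,dr\,dr'\,d\theta\,d\theta'}
    {|re_\theta-r'e_{\theta'}|^\alpha}.
  \]
  By \eqref{d0}, the first term is
  $V_0+\frac\pi2d_0\beta^2+O(\beta^3)$. The fourfold integral equals
  $\beta^2+O(\beta^3)$ times
  \[
    \int_0^{2\pi}\!\!\int_0^{2\pi}
    \frac{(\cos4\theta-\cos4\theta')^2}{|e_\theta-e_{\theta'}|^\alpha}
    \,d\theta\,d\theta'
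    =4\pi\int_0^\pi\frac{1-\cos8x}{(2\sin x)^\alpha}\,dx
    =\pi(d_0+d_1+d_2+d_3).
  \]
  Hence, by \eqref{dj},
  \[
    \frac1\pi\partial_\beta^2G(0,0)=15-\eps_{c2}(d_1+d_2+d_3)
    =12-\frac{36(2+\alpha)}{(6-\alpha)(8-\alpha)}=S.\qedhere
  \]
\end{proof}

\begin{lem}[Coupling]\label{l:coupling}
  We have
  \[
    \partial_\beta G(t,0)=\pi Tt^2+O(t^3),\qquad
    T:=\frac{3(3-\alpha)(10+\alpha)}{4(6-\alpha)}.
  \]
\end{lem}

\begin{proof}
  Let $\kappa(\theta)$ and $v(\theta)$ be the curvature and the Riesz
  potential of the ellipse $A_tB$ at the point $A_te_\theta$. Since
  $\det A_t=1$, the normal velocity times the arclength element is
  $\cos4\theta\,d\theta$. Thus
  \[
    \partial_\beta G(t,0)=\int_0^{2\pi}(\kappa+2\eps_{c2}v)
    \cos4\theta\,d\theta.
  \]
  The coefficient of $\cos4\theta$ in the Fourier series of
  $(\cosh2t\pm\sinh2t\cos2\theta)^\nu$ is $\nu(\nu-1)t^2+O(t^3)$. For
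  $\kappa=(\cosh2t-\sinh2t\cos2\theta)^{-3/2}$, it is
  $\frac{15}4t^2+O(t^3)$.

  Using polar coordinates in $B$ centered at $e_\theta$, we have
  \[
    v(\theta)=\frac1{2-\alpha}\int_{-\pi/2}^{\pi/2}
    |A_te_{\theta+\psi}|^{-\alpha}(2\cos\psi)^{2-\alpha}\,d\psi.
  \]
  The coefficient of $\cos4\theta$ in $v$ is therefore
  $\frac14\alpha(2+\alpha)t^2+O(t^3)$ times
  \[
    \frac1{2-\alpha}\int_0^\pi\cos4x\,(2\sin x)^{2-\alpha}dx
    =\frac{d_2-d_1}{4(2-\alpha)}=-\frac{d_1}{2(6-\alpha)}.
  \]
  We conclude from $\eps_{c2}d_1=3$ and
  $\frac{15}4-\frac{3\alpha(2+\alpha)}{4(6-\alpha)}=T$.
\end{proof}

\begin{prop}[The disk loses at the instability threshold]
  \label{p:example}
  Let
  \[
    \beta(t):=-\frac TS\,t^2
    =-\frac{(10+\alpha)(8-\alpha)}{16(14-\alpha)}\,t^2.
  \]
  Then
  \[
    G(t,\beta(t))=-\frac{3\pi(3-\alpha)
      (464-196\alpha+64\alpha^2-5\alpha^3)}
    {128(6-\alpha)(14-\alpha)}\,t^4+O(t^5).
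  \]
  In particular, $G(t,\beta(t))<0$ for all small $t>0$.
\end{prop}

\begin{proof}
  For $\beta=O(t^2)$, Taylor's formula in $\beta$ and the three lemmas
  give
  \[
    G(t,\beta)=\frac{3\pi}{32}(3-\alpha)(1+\alpha)t^4+\pi Tt^2\beta
    +\frac\pi2S\beta^2+O(t^5).
  \]
  At $\beta=\beta(t)$, the coefficient of $t^4$ is
  \[
    \frac{3\pi(3-\alpha)}{128}\left(4(1+\alpha)
      -\frac{(10+\alpha)^2(8-\alpha)}{(6-\alpha)(14-\alpha)}\right),
  \]
  which is the stated one. It is negative because $464>196\alpha$ and
  $64>5\alpha$.
\end{proof}

\section{Sets with several components}\label{sec:several}

We now apply Proposition \ref{p:lower} to each component of an
arbitrary set. This requires two elementary facts about the function
$f$ in \eqref{f}.

\begin{lem}\label{l:f}
  The function $f$ is strictly decreasing and strictly concave on
  $[1,\sqrt2]$, with $f(1)=1$ and $f'(1)=0$. For $1<p<\sqrt2$,
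  \begin{align}\label{chord}
    1-f(p)>\tfrac25\,(p-1)\,|f'(p)|.
  \end{align}
\end{lem}

\begin{proof}
  Put $s:=2-\alpha$ and $a/b=e^{2y}$, so that $y$ decreases from
  $\infty$ to $0$ as $p$ increases. Differentiating the constraints in
  \eqref{f}, we find
  \[
    -f'(p)=(4-\alpha)\,ab\,\frac{a^s-b^s}{a-b}
    =\frac{(4-\alpha)\sinh sy}{(2\cosh2y)^{(s+1)/2}\sinh y}.
  \]
  This is positive and tends to zero as $p\to1$. We have
  $s\coth sy\le2\coth2y=\coth y+\tanh y$. So the logarithmic
  derivative of $-f'$ in $y$ is at most $\tanh y-(s+1)\tanh2y<0$.
  This proves strict concavity.

  Next, $-f'(p)=\frac12(4-\alpha)\,p(p^2-1)H(p)$, where
  $H:=(a^s-b^s)/(a^2-b^2)$. The number $H$ is the average of the
  convex function $\frac s2x^{s/2-1}$ over $[b^2,a^2]$. This interval
  is centered at $\frac12$ and shrinks as $p$ grows, so $H$ is
  non-increasing in $p$. Integration gives
  \[
    1-f(p)\ge\frac{4-\alpha}8\,H(p)\,(p^2-1)^2
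    =\frac{p+1}{4p}\,(p-1)\,|f'(p)|,
  \]
  and $(p+1)/(4p)>\frac25$ for $p\le\sqrt2$.
\end{proof}

The next lemma is of a type familiar from information diagrams
\cite{ht}.

\begin{lem}[Unions of disks]\label{l:disks}
  Let $r_1\ge r_2\ge\dots\ge0$ satisfy $\sum r_i^2=1$ and
  $\sum r_i=p\le\sqrt2$. Then $\sum r_i^{4-\alpha}\ge f(p)$.
\end{lem}

\begin{proof}
  From $1\le r_1p$ we get $r_1\ge p/2$. Together with
  $1\le r_1^2+(p-r_1)^2$, this gives $r_1\ge a$. Hence $r_i\le b$ for
  $i\ge2$. Let $l$ be the affine function that agrees with
  $r^{3-\alpha}$ at $a$ and $b$, or the tangent if $a=b$. No $r_i$
  lies in $(b,a)$, so $r_i^{3-\alpha}\ge l(r_i)$ by convexity.
  Therefore
  \[
    \sum r_i^{4-\alpha}\ge\sum r_i\,l(r_i)=a\,l(a)+b\,l(b)=f(p).\qedhere
  \]
\end{proof}

\begin{prop}[Lower bound for arbitrary sets]\label{p:all}
  Let $|F|=\pi$ and $P(F)=2\pi p$ with $p\le\sqrt2$. Then
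  \[
    V(F)\ge V_0\min\{f(p),\,1-k(p-1)\},
  \]
  and the inequality is strict if $F$ is not connected.
\end{prop}

\begin{proof}
  Let $F_i$ be the components of $F$. Write $|F_i|=\pi r_i^2$ and
  $P(F_i)=2\pi(r_i+\delta_i)$, with $\delta_i\ge0$. Then
  $\bar p:=\sum r_i\in[1,p]$ and $\sum\delta_i=p-\bar p$. We apply
  Proposition \ref{p:lower} to each $F_i/r_i$, and then use $r_i\le1$
  and Lemma \ref{l:disks}:
  \[
    V(F)\ge\sum V(F_i)\ge
    V_0\sum\big(r_i^{4-\alpha}-kr_i^{3-\alpha}\delta_i\big)
    \ge V_0\big(f(\bar p)-k(p-\bar p)\big).
  \]
  The first inequality is strict if there is more than one component.
  The last expression is concave in $\bar p$, so it is smallest at
  $\bar p=1$ or at $\bar p=p$.
\end{proof}

\section{Proofs of the main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{t:main}]
  For connected $\Omega$ of area $\pi$, Proposition \ref{p:lower} and
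  \eqref{ec2} give
  \[
    E_\eps(\Omega)-E_\eps(B)\ge
    2\pi\left(1-\frac{8-\alpha}4\cdot\frac\eps{\eps_{c2}}\right)
    D(\Omega).
  \]
  Hence $\eps_\conn\ge4\eps_{c2}/(8-\alpha)$. Convex sets are
  connected, so $\eps_\conn\le\eps_\cvx$. Proposition \ref{p:example}
  provides a convex set with strictly less energy than $B$ at
  $\eps=\eps_{c2}$, and hence also at slightly smaller $\eps$. Thus
  $\eps_\cvx<\eps_{c2}$, and \eqref{main} follows.

  Now fix $\eps'\in(\eps_\cvx,\eps_{c2})$. Choose
  $\eps_j\downarrow\eps_\cvx$ with $\eps_\cvx<\eps_j\le\eps'$, and
  convex sets $K_j$ of area $\pi$ with
  $E_{\eps_j}(K_j)<E_{\eps_j}(B)$. Their perimeters, and so their
  diameters, are bounded. By Blaschke's selection theorem, a
  subsequence of translates converges to a convex body $K_\infty$ in
  the Hausdorff distance and in $L^1$. Area, perimeter and $V$ pass to
  the limit. Therefore
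  $E_{\eps_\cvx}(K_\infty)\le E_{\eps_\cvx}(B)$, and both sets
  minimize $E_{\eps_\cvx}$ among convex sets of area $\pi$.

  By \eqref{mono}, $E_{\eps'}(K_j)<E_{\eps'}(B)$. Proposition
  \ref{p:local} then gives $\eta>0$ with $|K_j\triangle(x+B)|>\eta$
  for all $j$ and $x$. So $K_\infty$ is not a disk.
\end{proof}

\begin{rem}\label{r:mz}
  The threshold $\eps_1$ of \cite[Proposition 5.6]{mz} solves
  $\eps C_3[\eps C_3C_0(C_0+2)+2]=1$, with $C_0$ and $C_3$ as defined
  there, and the left-hand side increases with $\eps$. Take
  $\eps=c/\alpha$ with $c>0$ fixed, and let $\alpha\to0$. Then
  $\eps C_3$ stays bounded away from zero, while
  $C_0\sim\frac12\pi c\ln(1/\alpha)\to\infty$. Hence
  $\alpha\eps_1\to0$, whereas $\alpha\eps_{c2}\to3/\pi$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{t:two}]
  Suppose that $f(p)<1-k(p-1)$. Then $V(F)>V_0f(p)$ for every
  admissible $F$. This follows from Proposition \ref{p:lower} if $F$
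  is connected, and from Proposition \ref{p:all} otherwise. Two disks
  of radii $a$ and $b$ moving apart approach the value $V_0f(p)$.

  At $p=\sqrt2$ the hypothesis reads
  \[
    \frac{(\sqrt2-1)\,\alpha(8-\alpha)}{12}<\frac{1-2^{-s/2}}s,
    \qquad s=2-\alpha.
  \]
  The right-hand side is decreasing in $s$, and so is at least
  $\frac14$. For $\alpha\le1$, the left-hand side is at most
  $\frac7{12}(\sqrt2-1)<\frac14$. By Lemma \ref{l:f}, the hypothesis
  then holds exactly on an interval $(p_\alpha,\sqrt2]$.

  Finally, by \eqref{ell}, the ellipse of area $\pi$ and perimeter
  $2\pi p$ satisfies
  \[
    V/V_0=1-\tfrac13\alpha(2-\alpha)(p-1)+o(p-1).
  \]
  Since $f'(1)=0$, this is less than $f(p)$ for all $p>1$ close to
  $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:barrier}]
  Rescale to area $\pi$, and put $\gamma:=\eps V_0/(2\pi)$ and
  $g(p):=p+\gamma f(p)$. The assumption on $m$ becomes
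  \[
    \frac{\sqrt2-1}{1-2^{(\alpha-2)/2}}<\gamma
    \le\frac3{5\alpha(2-\alpha)}.
  \]
  For $\alpha\le\frac13$ the left end is below $1$ and the right end
  is above $1$, so the range is non-empty. The first inequality says
  that $g(\sqrt2)<g(1)$. The second implies $\gamma k<\frac25$.

  The function $g$ is strictly concave and $g'(1)=1$. So it has a
  unique maximum point $p_*\in(1,\sqrt2)$, at which
  $\gamma|f'(p_*)|=1$. We must show that the infimum over paths equals
  $2\pi g(p_*)$. By \eqref{chord},
  \begin{align}\label{pstar}
    1-f(p_*)>\frac2{5\gamma}(p_*-1)>k(p_*-1).
  \end{align}

  For the upper bound, take disks of radii $a(p)$ and $b(p)$ with
  centers a large distance $R$ apart, and let $p$ run from $1$ to
  $\sqrt2$. The energy is $2\pi g(p)+O(R^{-\alpha})$, uniformly in
  $p$. For large $R$ this is an escape path.

  For the lower bound, let $|F|=\pi$ and $P(F)=2\pi p$. We first show
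  that
  \begin{align}\label{basin}
    V(F)\ge V_0f(p_*)\quad\Longrightarrow\quad
    E_\eps(F)\ge E_\eps(B)=2\pi g(1).
  \end{align}
  If $p\ge p_*$, then $E_\eps(F)\ge2\pi g(p_*)>2\pi g(1)$. If $p<p_*$,
  Proposition \ref{p:all} gives
  \[
    \frac{E_\eps(F)}{2\pi}\ge
    \min\{g(p),\ g(1)+(1-\gamma k)(p-1)\}\ge g(1).
  \]

  Now let $(F_\tau)$ be an escape path. By \eqref{basin},
  $V(F_1)<V_0f(p_*)<V(F_0)$. The potential of a set of area $\pi$ is
  at most $2\pi/(2-\alpha)$, so $V$ is continuous in $L^1$ on such
  sets. Hence $V(F_\tau)=V_0f(p_*)$ for some $\tau$. Write
  $P(F_\tau)=2\pi p$. If $p<p_*$, then by \eqref{pstar} both $f(p)$
  and $1-k(p-1)$ exceed $f(p_*)$, contrary to Proposition
  \ref{p:all}. The case $p=p_*$ is excluded by \eqref{pstar} and the
  non-attainment in Theorem \ref{t:two}. Thus $p>p_*$, and
  $E_\eps(F_\tau)>2\pi g(p_*)$.
\end{proof}

\end{document}
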